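# Convexity of Current-Limited Converter Networks: An Asymptotically Sharp Threshold Set by the Longest Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** One current-limited converter on an infinite bus has a convex feasible output region. Streitmatter, Joswig-Jones and Zhang asked what happens when several converters share a network. We study this question for balanced, quasi-static, reciprocal linear networks of any topology. From the impedance matrix and the ratings we define a strength $\sigma$ that accounts for both grid weakness and unequal X/R ratios.

If no loop has more than $L\ge3$ buses and $\sigma\ge L/\pi+3$, the joint $(P,Q)$ region is convex and has an exact semidefinite description. A current-limited controller using the network-wide gradient then globally minimizes every smooth convex power objective. The factor $1/\pi$ is optimal: on every graph whose longest loop has $L\ge13$ buses, some impedances and ratings with $\sigma\ge L/\pi-2$ give a nonconvex region. For shunt-free networks with a common X/R ratio, the worst-case critical aggregate short-circuit ratio is therefore $L/\pi+O(1)$. The joint $(P,V^2)$ and $(Q,V^2)$ regions can be nonconvex on arbitrarily strong grids.

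## I. Introduction

A converter tolerates very little overcurrent, so its controller must often settle for the best output available within a hard current limit. In a wind plant, a storage site or a data center, many converters face this problem together. Each current changes the voltage seen by the other devices, and with it the power they can deliver. The relevant object is the joint feasible region of all the converters.

For one converter on an infinite bus, Streitmatter, Joswig-Jones and Zhang proved that the feasible region is convex, first for an $RL$ filter [1] and then for any equivalent impedance [2]. The second paper derives a safe, globally convergent controller from this geometry. It reports convergence in a four-converter simulation, and leaves convexity and convergence guarantees for networks open.

The closest general results concern power flow on trees. Convex relaxations are exact there under various conditions [4], [5]. With a common X/R ratio, the solvability set is convex and each solvable injection has a highest-voltage solution [6], [7]. Both papers leave the corresponding meshed problem open. Exactness results for meshed networks typically use nearly resistive lines with increasing costs [8], phase shifters [9], or special cycle structure [10]. Convexity of the whole region requires exactness for every linear objective. Polyak's theorem on images of small balls [11] does not provide it, because the safe currents form a product of discs, whose boundary has flat pieces.

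This paper determines how strong a network must be to guarantee convexity. Up to an additive constant, the answer depends on the topology only through the longest loop. The sufficient condition allows losses, shunts and arbitrary linear filters, and the matching counterexamples can be built on every graph with a long loop.

Our certificate is a dual matrix of the kind introduced in [8]. On trees, such matrices are analyzed in [2], [4], [7] using van der Holst's rank theorem [3]. We use a positivity lemma for graphs with cycles instead. A cancellation in the voltage sensitivities then gives the constant $1/\pi$.

Section II gives the model. Section III states the main results and proves convexity, and Section IV derives the controller. Section V proves sharpness and NP-hardness below the threshold. Section VI concludes.

## II. Model and Problem Formulation

### A. Network Model

We use balanced phasors, neglect line dynamics, and write $\mathrm j=\sqrt{-1}$. The network is a connected simple graph $G$ on buses $0,\dots,n$, where bus 0 is the infinite bus. We assume that $G-0$ is connected. Otherwise the network splits into independent pieces and its feasible region is the product of theirs.

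The bus admittance matrix $\hat Y$ is complex symmetric. Its off-diagonal entries are nonzero exactly on the lines, and its diagonal is arbitrary. Each converter has its own terminal bus, and its filter is part of the network. We assume that the block of $\hat Y$ on buses $1,\dots,n$ has an inverse with no zero entry, and that the open-circuit voltages $E_i$ are nonzero.

Divide the voltage at bus $i$ by $E_i$, and multiply its injected current by $\overline{E_i}$. This preserves powers and gives $V_0=1$ and

$$
I_i=\sum_{l\sim i}y_{il}(V_i-V_l),\qquad y_{il}=-\overline{E_i}\,\hat Y_{il}E_l .
$$

Write this as $I=Y(V-\mathbf 1)$ and put $Z=Y^{-1}$. Reciprocity gives $|y_{il}|=|y_{li}|$ and $|Z_{il}|=|Z_{li}|$. The outputs are

$$
V=\mathbf 1+ZI,\qquad S_i=P_i+\mathrm jQ_i=V_i\overline{I_i},\qquad v_i=|V_i|^2 . \tag{1}
$$

Let $I_i^{\max}$ be the rescaled current limit, equal to zero at buses without a converter. The safe set and the joint feasible region are

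$$
\mathcal I=\{I:|I_i|\le I_i^{\max}\text{ for all }i\},\qquad \mathcal S=S(\mathcal I).
$$

### B. Optimal Control Problem

We consider

$$
\min_{I\in\mathcal I}\ F(I):=f\big(S(I),v(I)\big), \tag{2}
$$

where $f$ is convex, has a locally Lipschitz gradient, and is nonincreasing in every $v_i$. This covers $(P,Q)$ tracking for each converter, plant-level power targets and undervoltage penalties. The function $F$ is generally not convex in $I$.

The one-sided treatment of voltage has a geometric reason. Take a feeder $0$–$1$–$2$ with unit reactances and two converters with any common limit $b\in(0,1/3)$. If $P_1=P_2=0$, the voltages are real and positive, and the limits become

$$
|2V_1-V_2-1|\le b,\qquad |V_2-V_1|\le b .
$$

With $a=1-b$, both points $(V_1,V_2)=(a\pm b,\,a\pm2b)$ are feasible. The midpoint of their squared voltages is not, since

$$
2\sqrt{a^2+b^2}-\sqrt{a^2+4b^2}<a
$$

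by the strict triangle inequality. So the joint $(P,V^2)$ region is nonconvex however small $b$ is. Resistive lines give the same conclusion for $(Q,V^2)$. Of the three output pairs in [2], only $(P,Q)$ can have a convexity guarantee based on grid strength.

### C. Relation to the Short-Circuit Ratio

For buses $a,i,k\ge1$, put

$$
\zeta_a(k,i)=\max\Big\{|Z_{ka}|,\ |Z_{ia}|,\ \Big|\frac{Z_{ka}Z_{ai}}{Z_{ki}}\Big|\Big\}.
$$

Define the *weakness* $\tau$, the *angle mismatch* $\delta$ (in radians) and the *strength* $\sigma$ by

$$
\begin{aligned}
\tau&=\max_{k,i,l\ge1}\ \sum_a I_a^{\max}\max\{\zeta_a(k,i),\zeta_a(k,l)\},\\
\delta&=\max_{k,i\ge1,\ l\sim i}|\arg(y_{il}Z_{ki})|,\qquad
\sigma=\frac1{\delta+\tau}.
\end{aligned}\tag{3}
$$

Call a network *homogeneous* if it has no shunts and all lines have the same X/R ratio. Up to a common phase, $Z$ is then the inverse of a grounded Laplacian and has positive entries. Hence $\delta=0$.

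After removing that phase, the maximum principle gives $Z_{ia}\le Z_{aa}$. Also $Z_{ki}-Z_{ka}Z_{ai}/Z_{aa}\ge0$, because this is the transfer impedance with bus $a$ grounded. Therefore

$$
\zeta_a(k,i)\le|Z_{aa}|,\qquad 
\sigma\ge \mathrm{SCR}_\Sigma:=\Big(\sum_a\frac1{\mathrm{SCR}_a}\Big)^{-1}. \tag{4}
$$

Here $\mathrm{SCR}_a=1/(|Z_{aa}|I_a^{\max})$ is the short-circuit ratio at the terminals of converter $a$. We call $\mathrm{SCR}_\Sigma$ the aggregate short-circuit ratio.

## III. Convexity of the Feasible Region

### A. Main Results

For a Hermitian matrix $W$ indexed by $0,\dots,n$, let

$$
S_i(W)=\sum_{l\sim i}\overline{y_{il}}\,(W_{ii}-W_{il}),
$$

which agrees with (1) when $W=VV^*$. The set

$$
\mathcal W=\{W\succeq0:\ W_{00}=1,\ |S_i(W)|^2\le (I_i^{\max})^2W_{ii}\text{ for }i\ge1\}
$$

is convex and can be described by linear matrix inequalities.

**Theorem 1.** *Let $L\ge3$ be an integer such that every cycle of $G$ has at most $L$ buses. If*

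$$
\sigma\ \ge\ \frac L\pi+3, \tag{5}
$$

*then $\mathcal S=S(\mathcal W)$, so $\mathcal S$ is convex. Each point of $\mathcal S$ comes from exactly one safe current, and every $v_k$ is a concave function of $S\in\mathcal S$.*

The next theorem shows that $L/\pi$ is the correct leading term, however $\delta+\tau$ is divided between its two parts.

**Theorem 2.** *Suppose the longest cycle of $G$ has $L\ge13$ buses. Let $\delta_1\ge0$ and $\tau_1>0$ satisfy*

$$
\frac1{\delta_1+\tau_1}\ \le\ \frac L\pi-2 .
$$

*Then there are $RL$ line impedances on $G$, with no shunts, and converter ratings such that $\delta\le\delta_1$, $\tau\le\tau_1$, and $\mathcal S$ is not convex. If $\delta_1=0$, the network can be taken homogeneous with $\mathrm{SCR}_\Sigma\ge1/\tau_1$.*

Let $\mathrm{SCR}^*(G)$ be the infimum of the numbers $x$ such that every homogeneous network on $G$ with $\mathrm{SCR}_\Sigma\ge x$ has convex $\mathcal S$. The two theorems and (4) give the following.

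**Corollary 1.** *If the longest cycle of $G$ has $L\ge13$ buses, then*

$$
\frac L\pi-2\ \le\ \mathrm{SCR}^*(G)\ \le\ \frac L\pi+3 .
$$

Theorem 2 is proved in Section V. Theorem 1 needs two lemmas. The first is a standard contraction estimate (compare [13]).

**Lemma 1.** *Suppose $\kappa:=\max_i\sum_a|Z_{ia}|I_a^{\max}<1/2$. Then the real derivative of $S$ is nonsingular on $\mathcal I$, and there is a constant $K$ with*

$$
\|I-I'\|\le K\|S(I)-S(I')\|\qquad\text{for all }I,I'\in\mathcal I .
$$

*Proof.* The derivative in direction $d$ has entries $V_i\overline{d_i}+\overline{I_i}(Zd)_i$. If they all vanish, then $|d_i|\le I_i^{\max}\|Zd\|_\infty/(1-\kappa)$. Hence $\|Zd\|_\infty\le\frac\kappa{1-\kappa}\|Zd\|_\infty$, so $d=0$.

Since $S$ is quadratic, $S(I)-S(I')$ equals the derivative at $(I+I')/2$ applied to $I-I'$. Compactness of $\mathcal I$ gives $K$. ∎

**Lemma 2.** *Let $G$ be connected, with every cycle of length at most $L$, where $L\ge3$. Let $N$ be a Hermitian matrix with $N\mathbf 1=0$ whose off-diagonal entries are nonzero exactly on the edges of $G$. If $|\arg(-N_{il})|<\pi/L$ on every edge, then $N\succeq0$.*

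The proof of Lemma 2 is in the Appendix.

### B. Proof of Theorem 1

Put $s=\delta+\tau$. By (5), $s<0.26$. Since $\kappa\le\tau$, Lemma 1 applies and $S$ is injective on $\mathcal I$.

Fix $I\in\mathcal I$ and a bus $k\ge1$. Steps 1–3 construct $c\in\mathbb C^n$ such that

$$
W_{kk}\ \le\ v_k(I)+2\,\mathrm{Re}\ c^\top\big(S(W)-S(I)\big)
\quad\text{whenever }W\succeq0,\ W_{00}=1. \tag{6}
$$

Step 4 deduces the theorem from (6).

*Step 1: the certificate.* Let

$$
\Gamma_{ia}=Z_{ka}\,\overline{Z_{ai}}\big/\overline{Z_{ki}} .
$$

By (3), all entries in column $a$ of $Z$ have arguments within $\delta$ of a common angle $\omega_a$. The ratio of two entries of one column thus has argument at most $2\delta<\pi/3$ in absolute value. Two complex numbers separated by such an angle differ by at most the larger of their moduli. Therefore

$$
|Z_{ka}-Z_{ia}|\le\zeta_a(k,i),\qquad |Z_{ka}-\Gamma_{ia}|\le\zeta_a(k,i). \tag{7}
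$$

In particular $|V_k-V_i|\le\tau$. Directly from (3), we also have $|V_i-1|\le\tau$ and $\sum_a|\Gamma_{ia}I_a|\le\tau$.

Define $\eta\in\mathbb C^n$ by

$$
\eta_iV_i=V_k-\sum_a\Gamma_{ia}I_a\overline{\eta_a}. \tag{8}
$$

After division by $V_i$, this is a fixed-point equation with contraction factor at most $\tau/(1-\tau)<1$ in the maximum norm. Subtracting $V_i$ from both sides of (8) gives $(1-\tau)\|\eta-\mathbf 1\|_\infty\le\tau(2+\|\eta-\mathbf 1\|_\infty)$, so

$$
\|\eta-\mathbf 1\|_\infty\le\frac{2\tau}{1-2\tau}. \tag{9}
$$

Set $c_i=\overline{Z_{ki}}\,\eta_i$ and $c_0=0$. Equation (8) becomes

$$
c_iV_i+\sum_a\overline{Z_{ai}}\,\overline{c_a}I_a=\overline{Z_{ki}}V_k .
$$

This says that $2\,\mathrm{Re}\,c^\top S-v_k$ is stationary at $I$, as a function on $\mathbb C^n$.

Define a Hermitian matrix $M$ on $\mathbb C^{n+1}$ by

$$
x^*Mx=2\,\mathrm{Re}\,c^\top S(xx^*)-|x_k|^2+\nu|x_0|^2 ,
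$$

choosing the real number $\nu$ so that $V^*MV=0$. Stationarity gives $(MV)_i=0$ for $i\ge1$, and then $V^*MV=0$ gives $(MV)_0=0$. Inequality (6) is exactly $\operatorname{Tr}(MW)\ge0$, so it suffices to prove $M\succeq0$.

The matrix $N=\operatorname{diag}(V)^*M\operatorname{diag}(V)$ is congruent to $M$ and satisfies $N\mathbf 1=0$. On a line $il$,

$$
-N_{li}=|y_{il}|\,\big(T_{il}+\overline{T_{li}}\big),\qquad
T_{il}:=\frac{\overline{y_{il}}}{|y_{il}|}\,c_iV_i\overline{V_l}. \tag{10}
$$

Its other off-diagonal entries vanish.

*Step 2: expansion of the line entries.* Write

$$
z_{ia}=|Z_{ia}|,\qquad g_i=|Z_{ki}|,\qquad \gamma_{ia}=|\Gamma_{ia}|,
$$

and set all three to zero for $i=0$. Then $g_i\gamma_{ia}=g_az_{ia}$. Fix a line $il$, and let $\zeta_a$ be the largest of $g_a,z_{ia},z_{la},\gamma_{ia},\gamma_{la}$. By (3), $\sum_a\zeta_a|I_a|\le\tau$.

For $i\ge1$, write $\eta_iV_i=1+A_i+r_i$ and $V_l=1+B_l$, where

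$$
A_i=\sum_a(Z_{ka}-\Gamma_{ia})I_a,\qquad r_i=\sum_a\Gamma_{ia}I_a(1-\overline{\eta_a}).
$$

By (7) and (9), $|A_i|,|B_l|\le\tau$ and $|r_i|\le2\tau^2/(1-2\tau)$. Consequently

$$
\big|\eta_iV_i\overline{V_l}-1-A_i-\overline{B_l}\big|
\le\tau^2+\frac{2\tau^2(1+\tau)}{1-2\tau}=\frac{3\tau^2}{1-2\tau}.
$$

Now $T_{il}=g_ie^{\mathrm j\alpha_{il}}\eta_iV_i\overline{V_l}$, where $\alpha_{il}=-\arg(y_{il}Z_{ki})\in[-\delta,\delta]$. Put $u_a=e^{\mathrm j\omega_a}I_a$. The three numbers

$$
e^{\mathrm j\alpha_{il}}Z_{ka}I_a,\qquad e^{\mathrm j\alpha_{il}}\Gamma_{ia}I_a,\qquad e^{\mathrm j\alpha_{il}}\overline{Z_{la}I_a}
$$

are rotations of $g_au_a$, $\gamma_{ia}u_a$ and $z_{la}\overline{u_a}$ by angles of size at most $2\delta$. (The third is zero if $l=0$.) For the middle one, use

$$
\alpha_{il}+\arg\Gamma_{ia}\equiv\arg Z_{ka}-\arg(y_{il}Z_{ai})\pmod{2\pi}.
$$

It follows that

$$
T_{il}=g_i\Big[e^{\mathrm j\alpha_{il}}+\sum_a\big((g_a-\gamma_{ia})u_a+z_{la}\overline{u_a}\big)+e_{il}\Big], \tag{11}
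$$

where

$$
|e_{il}|\le6\delta\tau+\frac{3\tau^2}{1-2\tau}\le\frac{3s^2}{1-2s}.
$$

Equation (11) also holds for $i=0$ with $\alpha_{0l}=e_{0l}=0$, since both sides vanish.

*Step 3: the cancellation.* The sums over $a$ in (11) contribute $\sum_a(\xi_a\mathrm{Re}\,u_a+\mathrm j\,\beta_a\mathrm{Im}\,u_a)$ to $T_{il}+\overline{T_{li}}$, where

$$
\begin{aligned}
\xi_a&=g_i(g_a-\gamma_{ia}+z_{la})+g_l(g_a-\gamma_{la}+z_{ia}),\\
\beta_a&=g_i(g_a-\gamma_{ia}-z_{la})-g_l(g_a-\gamma_{la}-z_{ia})\\
&=g_a(g_i-g_l)+z_{ia}(g_l-g_a)+z_{la}(g_a-g_i).
\end{aligned}
$$

Clearly $|\xi_a|\le2\zeta_a(g_i+g_l)$. For $\beta_a$ we can save a factor of two. The three terms in its last expression are at most

$$
\zeta_a(g_i-g_l)_+,\qquad \zeta_a(g_l-g_a)_+,\qquad \zeta_a\min\{g_a,g_l\},
$$

where the third bound uses $z_{la}g_a=\gamma_{la}g_l$. These add up to $\zeta_a\max\{g_i,g_l\}$. Exchanging $i$ and $l$ reverses the sign of $\beta_a$, so

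$$
|\beta_a|\le\zeta_a(g_i+g_l).
$$

Let $\theta=\pi/L$. We have $\sin(\theta\pm\alpha_{il})\ge\sin\theta-\delta$. Applying Cauchy–Schwarz to each term $\xi_a\sin\theta\,\mathrm{Re}\,u_a+\beta_a\cos\theta\,\mathrm{Im}\,u_a$ gives

$$
\begin{aligned}
\frac{\mathrm{Im}\big[e^{\mathrm j\theta}(T_{il}+\overline{T_{li}})\big]}{g_i+g_l}
&\ge\sin\theta-\delta-\tau\sqrt{1+3\sin^2\theta}-\frac{3s^2}{1-2s}\\
&\ge\sin\theta-s\sqrt{1+3\sin^2\theta}-\frac{3s^2}{1-2s}.
\end{aligned}
$$

With $\chi=1/\sin\theta$, the last expression is positive exactly when

$$
\sigma>\sqrt{\chi^2+3}+\frac{3\chi}{\sigma-2}. \tag{12}
$$

To verify (12), put $x=L/\pi$. We have $\chi^2<x^2+\frac12$. For $L=3$ this is a direct check, and for $L\ge4$ it follows from $\sin^2\theta\ge\theta^2-\theta^4/3$. Since $x>7/8$, it implies $\chi<x+\frac14$.

Let $w=9/(4(x+1))$. Then $(x+w)^2=x^2+\frac72+(w-1)^2$, so $\sqrt{\chi^2+3}<x+w$. By (5), $3\chi/(\sigma-2)<3-w$. Adding these two bounds proves (12).

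By (10), both $e^{\mathrm j\theta}(-N_{li})$ and $e^{\mathrm j\theta}(-N_{il})$ have positive imaginary part. Since $N_{il}=\overline{N_{li}}$, this means $|\arg(-N_{il})|<\pi/L$. Lemma 2 gives $M\succeq0$ and proves (6).

*Step 4: from the certificate to convexity.* Clearly $\mathcal S\subseteq S(\mathcal W)$. Conversely, take $W\in\mathcal W$ and let

$$
W_t=tW+(1-t)\mathbf 1\mathbf 1^\top,\qquad\text{so that}\quad S(W_t)=tS(W).
$$

The set $\mathcal T=\{t\in[0,1]:tS(W)\in\mathcal S\}$ is closed and contains 0. Suppose $t\in\mathcal T$ with $t<1$, and let $I$ be the corresponding safe current. Applying (6) to $W_t$ gives $v_k(I)\ge tW_{kk}$ for every $k$. Hence

$$
|I_k|^2=\frac{t^2|S_k(W)|^2}{v_k(I)}\le t\,(I_k^{\max})^2 .
$$

Every converter is therefore strictly inside its limit, and $S_k(W)=0$ at all other buses. By Lemma 1 and the inverse function theorem in the converter currents, $\mathcal T$ contains a relative neighborhood of $t$. Thus $\mathcal T=[0,1]$ and $S(W)\in\mathcal S$.

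Finally, (6) shows that

$$
v_k(S)=\max\{W_{kk}:W\in\mathcal W,\ S(W)=S\},
$$

which is concave in $S$. ∎

## IV. Dynamic Controller

### A. Projected Gradient Descent on the Currents

The controller in [2] steps in a lifted matrix variable and then recovers a current. Under (5), no lifting is needed. Projection onto $\mathcal I$ is simply a circular current limiter at each converter.

**Algorithm 1.** Start from any $I^0\in\mathcal I$. For $t=0,1,\dots$:

1. Measure the bus voltages and evaluate $c_a=\partial f/\partial P_a-\mathrm j\,\partial f/\partial Q_a$ and $\mu_a=\partial f/\partial v_a$.
2. Form the gradient
$$\nabla_iF=c_iV_i+\sum_a\overline{Z_{ai}}\,\big(\overline{c_a}I^t_a+2\mu_aV_a\big).$$
3. Let $I_i^{t+1}$ be the projection of $I_i^t-\alpha\nabla_iF$ onto the disc of radius $I_i^{\max}$.

Step 2 uses the network model and data from other buses.

**Theorem 3.** *Assume the hypotheses of Theorem 1, and let $f$ be as in (2). Let $\Lambda$ be a Lipschitz constant of $\nabla F$ on $\mathcal I$, let $D$ be the diameter of $\mathcal S$, and let $K$ be as in Lemma 1. If $0<\alpha\le1/\Lambda$, then every iterate of Algorithm 1 is safe, and*

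$$
F(I^t)-\min_{\mathcal I}F\ \le\ \frac{4K^2D^2}{\alpha(t+2)}\qquad(t\ge1).
$$

*If the minimizer is unique, as it is for quadratic $(P,Q)$ tracking with positive weights, then $I^t$ converges to it.*

### B. Proof of Theorem 3

Given Theorem 1, this is the usual argument for problems with hidden convexity [14]. Safety holds by construction.

The point $I^{t+1}$ minimizes

$$
F(I^t)+\langle\nabla F(I^t),I-I^t\rangle+\frac1{2\alpha}\|I-I^t\|^2
$$

over $\mathcal I$. This function lies between $F(I)$ and $F(I)+\|I-I^t\|^2/\alpha$. Therefore

$$
F(I^{t+1})\le F(I)+\|I-I^t\|^2/\alpha\qquad\text{for all }I\in\mathcal I. \tag{13}
$$

By Theorem 1 and the monotonicity of $f$, the function $S\mapsto f(S,v(S))$ is convex on the convex set $\mathcal S$. Let $I^\star$ be a minimizer and let $\lambda\in[0,1]$. In (13), choose the safe current with $S(I)=(1-\lambda)S(I^t)+\lambda S(I^\star)$. Lemma 1 gives $\|I-I^t\|\le\lambda KD$. The optimality gap $\Delta_t$ thus satisfies

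$$
\Delta_{t+1}\le(1-\lambda)\Delta_t+\lambda^2K^2D^2/\alpha .
$$

Taking $\lambda=2/(t+2)$ proves the bound by induction. The last claim follows from compactness. ∎

## V. Sharpness of the Threshold

We prove Theorem 2 by building a nonconvex ring and embedding it in $G$. One converter and one mismatched line rotate the multipliers by about $\delta+\tau$. A chain of lines with rapidly growing impedances then accumulates this angle once per line.

### A. A Nonconvex Ring

Scale $(\delta_1,\tau_1)$ down so that $s:=\delta_1+\tau_1$ satisfies $1/s=L/\pi-2$. Then $s<0.47$. Put

$$
(\varphi,\tau_0)=(1-s^2/7)\,(\delta_1,\tau_1),\qquad
\vartheta=\arctan(\tan\varphi+2\tau_0)-\arctan\tau_0 .
$$

Let $s_0=\varphi+\tau_0$. Using $\tan\varphi\ge\varphi$ and the subtraction formula for the tangent,

$$
\cot\vartheta\le\frac1{s_0}+2s_0\le\frac1s+\frac s6+2s<\frac L\pi-0.9 .
$$

On the other hand, $\cot t\ge1/t-t/2$ gives $\cot\frac\pi{L-2}>\frac L\pi-0.8$. Hence

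$$
\vartheta>\frac\pi{L-2}. \tag{14}
$$

Number the ring $0,1,\dots,p,q$, with $p=L-2$ and $q=L-1$. For small $\varepsilon>0$, set

$$
x_0=0,\qquad x_i=\varepsilon^{\,p-i}\quad(1\le i\le p),\qquad x_q=2 .
$$

Give line $(i-1,i)$ impedance $x_i-x_{i-1}$, and give line $(q,0)$ impedance $\varepsilon e^{\mathrm j\varphi}$. With $X=2+\varepsilon e^{\mathrm j\varphi}$,

$$
Z_{ia}=Z_{ai}=x_i(X-x_a)/X\qquad(i\le a). \tag{15}
$$

Let $I_p^{\max}=2\tau_0+\varepsilon$, and let all other limits be 1. As $\varepsilon\to0$, both $\kappa$ and $\sum_a|Z_{aa}|I_a^{\max}$ tend to $\tau_0<1/2$. So Lemma 1 applies.

Consider the safe current $I^\circ$ with $I_p^\circ=2\mathrm j\tau_0$, $I_q^\circ=1$, and all other entries zero. Only converter $q$ is at its limit. By Lemma 1, there is a unique $c$ for which $\mathrm{Re}\,c^\top S+|I_q|^2$ is stationary at $I^\circ$. Explicitly,

$$
c_iV_i+\overline{Z_{pi}}\,\overline{c_p}\,I_p^\circ+\overline{Z_{qi}}\,\overline{c_q}=
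\begin{cases}0,&i\ne q,\\-2,&i=q.\end{cases}\tag{16}
$$

*If $\mathcal S$ were convex, $I^\circ$ would minimize $\mathrm{Re}\,c^\top S$ on $\mathcal I$.* Indeed, take $S'\in\mathcal S$. By Lemma 1, the segment from $S(I^\circ)$ to $S'$ lifts to a curve in $\mathcal I$ that is differentiable at its starting point $I^\circ$. Along this curve, the initial derivative of $|I_q|^2$ is nonpositive. Stationarity then gives $\mathrm{Re}\,c^\top(S'-S(I^\circ))\ge0$.

We show that $I^\circ$ is not a minimizer. As $\varepsilon\to0$, we have $V_p\to1+\mathrm j\tau_0$ and $V_i\to1$ for $i\ne p$. Write $c_p=\varepsilon\hat c$. Rows $q$ and $p$ of (16), the latter divided by $\varepsilon$, converge to the nonsingular real-linear system

$$
c_q=-2,\qquad \hat c+2\mathrm j\tau_0\,\mathrm{Re}\,\hat c=-\tfrac12e^{-\mathrm j\varphi}\,\overline{c_q}.
$$

Its solution has $\hat c=\cos\varphi\,[1-\mathrm j(\tan\varphi+2\tau_0)]$. For $i<p$, (15) and (16) give $c_iV_i=x_ic_pV_p$. Therefore

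$$
\frac{c_i}{\varepsilon x_i}\ \longrightarrow\ \rho\,e^{-\mathrm j\vartheta}\qquad(1\le i<p)
$$

for some $\rho>0$.

Perturb the voltages in the direction

$$
U_i=e^{\mathrm ji\vartheta}\sin(i\pi/p)\quad(0\le i\le p),\qquad U_q=0,
$$

and let $d=YU$. Since $U_p=U_q=0$, we have $d_q=0$. So $I^\circ+td$ is safe for small $t$, and the objective changes by exactly $t^2\,\mathrm{Re}\sum_{i<p}c_iU_i\overline{d_i}$. For $1\le i<p$,

$$
x_id_i=\frac{x_i(U_i-U_{i-1})}{x_i-x_{i-1}}+\frac{x_i(U_i-U_{i+1})}{x_{i+1}-x_i}\ \longrightarrow\ U_i-U_{i-1}.
$$

Consequently

$$
\begin{aligned}
\frac1\varepsilon\,\mathrm{Re}\sum_{i<p}c_iU_i\overline{d_i}\ \longrightarrow\ 
&\rho\,\mathrm{Re}\Big[e^{-\mathrm j\vartheta}\sum_{i=1}^{p-1}\big(|U_i|^2-U_i\overline{U_{i-1}}\big)\Big]\\
=\ &\rho\Big(\cos\vartheta-\cos\frac\pi p\Big)\sum_{i=1}^{p-1}|U_i|^2 .
\end{aligned}
$$

This is negative by (14). Hence $\mathcal S$ is nonconvex for all small $\varepsilon$.

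### B. Extension to an Arbitrary Graph

Choose a longest cycle of $G$ and a shortest path from bus 0 to it. The path ends at a bus $r$, which may be 0. Place the ring on this cycle, with $r$ in the role of bus 0. Give the path lines impedance $h>0$, give all remaining lines impedance $1/h$, and add no other converters.

Eliminating the buses outside the cycle and the path changes the admittance matrix of that subnetwork by $O(h)$. The subnetwork's impedance matrix stays bounded, and equals (15) plus $O(h)$ on the converter buses. So the feasible region converges to that of the ring in Hausdorff distance as $h\to0$. Limits of compact convex sets are convex, so the region is nonconvex for all small $h$.

It remains to bound $\delta$ and $\tau$ on all of $G$. Only line $(q,r)$ can have a nonreal admittance, namely $y=e^{-\mathrm j\varphi}/\varepsilon$. It enters $Y$ as a rank-one term, so the determinant and cofactors are affine in $y$. This gives

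$$
Z_{ia}=\frac{C_{ia}+C'_{ia}\,\varepsilon e^{\mathrm j\varphi}}{R+\varepsilon e^{\mathrm j\varphi}} .
$$

Here $R$ is the effective resistance between $q$ and $r$ without that line, and $R\to2$ as $h\to0$. The coefficients $C_{ia},C'_{ia}$ are nonnegative and not both zero, because $Z_{ia}>0$ for every real $y>0$.

The numerator has argument in $[0,\varphi]$. Its modulus lies between $\cos(\varphi/2)$ and 1 times its value at $\varphi=0$. The denominator is $R(1+O(\varepsilon))$. Apply (4) to the network with $\varphi=0$, and let $h\to0$ and then $\varepsilon\to0$. We obtain

$$
\delta\le\varphi+o(1),\qquad \tau\le\frac{\tau_0}{\cos(\varphi/2)}+o(1).
$$

Since $\cos(\varphi/2)>1-s^2/7$, small parameters give $\tau<\tau_1$, and also $\delta<\delta_1$ when $\delta_1>0$. When $\delta_1=0$, the network is homogeneous, so $\delta=0$, and $1/\mathrm{SCR}_\Sigma\to\tau_0<\tau_1$.

Finally, multiply all impedances by $e^{\mathrm j\pi/4}$. Every line now has positive resistance and reactance. This only rotates $\mathcal S$, and leaves $\delta$ and $\tau$ unchanged. Theorem 2 follows. ∎

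### C. Hardness Below the Threshold

Under (5), deciding whether $\mathcal S$ meets a polytope is a semidefinite feasibility problem. This remains true when several networks satisfying (5) are joined at the infinite bus. Below the threshold, the problem is NP-hard.

**Corollary 2.** *Fix $L\ge13$ and $\delta_1,\tau_1$ as in Theorem 2. Consider networks made of $L$-bus rings joined at the infinite bus, each ring having $\delta\le\delta_1$ and $\tau\le\tau_1$. It is NP-hard to decide whether the feasible region meets a given rational polytope.*

*Proof.* Inequality (14) and the parameter bounds have slack, so the ring of Section V-A can be chosen with rational data. Its region $\mathcal S_0$ is compact and nonconvex. It therefore contains two points whose open connecting segment misses $\mathcal S_0$.

Images of rational safe currents are dense in $\mathcal S_0$. Perturbing the two endpoints gives rational $S',S''\in\mathcal S_0$ such that

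$$
(1-t)S'+tS''\notin\mathcal S_0\qquad\text{for }t\in[1/4,3/4].
$$

Given a 3-SAT formula, use one copy of the ring per variable. Constrain its output to be $(1-t)S'+tS''$ with $t\in[0,1]$, and give the variable and its negation the values $t$ and $1-t$. Require the three values in each clause to sum to at least 1.

A satisfying assignment meets these linear constraints. Conversely, at any feasible point each clause has a literal of value at least $1/3$, and hence greater than $3/4$. Rounding gives a satisfying assignment. ∎

## VI. Conclusion

For balanced, quasi-static, reciprocal networks, the strength needed to guarantee a convex joint $(P,Q)$ region is $L/\pi+O(1)$, where $L$ is the length of the longest loop. When $\sigma\ge L/\pi+3$, the semidefinite description is exact and gradient control with ordinary current limiters is globally optimal. For $L\ge13$, replacing $+3$ by $-2$ admits nonconvex regions on every graph and makes linearly constrained dispatch NP-hard.

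The threshold is a worst case over impedances and ratings. The extremal rings use lines of very different lengths, so a particular network may stay convex at lower strength. The exact additive constant remains undetermined. Theorem 3 also uses network-wide information, and does not establish convergence of the uncoordinated controllers simulated in [2].

## Appendix: Proof of Lemma 2

The argument adapts the variational proof of the Perron–Frobenius theorem, in which one changes the phases of a minimizing vector and keeps its moduli. Summing edge phases around cycles is standard for magnetic operators on graphs [12].

For $t\in[0,1]$, let $N_t=\mathrm{Re}\,N+\mathrm jt\,\mathrm{Im}\,N$, with real and imaginary parts taken entrywise. Every $N_t$ satisfies the hypotheses of the lemma. The matrix $N_0$ is the Laplacian of a connected graph with positive weights, so it is positive definite on $\mathbf 1^\perp$.

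Suppose $N\not\succeq0$. By continuity, some $H=N_t$ is positive semidefinite with kernel of dimension at least two. Then $H$ has a null vector $x\neq0$ with a zero entry. We show that this is impossible.

On each edge write $H_{il}=-w_{il}e^{\mathrm j\alpha_{il}}$, with $w_{il}>0$, $\alpha_{li}=-\alpha_{il}$ and $|\alpha_{il}|<\pi/L$. Choose $b\in(0,\pi/2)$ with $L\max|\alpha_{il}|\le2b$. Every oriented cycle $C$ then satisfies

$$
\Big|\sum_C\alpha_{il}\Big|\le2b<\pi .
$$

Assign each edge a tolerance $d_{il}=d_{li}\in[0,\pi]$ as follows:

- If $x_ix_l\ne0$, let $d_{il}$ be the distance from $\alpha_{il}+\arg x_l-\arg x_i$ to $2\pi\mathbb Z$.
- Otherwise, let $d_{il}=b$.

We claim that every cycle satisfies

$$
\sum_Cd_{il}\ \ge\ \Big|\sum_C\alpha_{il}\Big|. \tag{17}
$$

If $C$ passes through a zero of $x$, the left side is at least $2b$. Otherwise the arguments of $x$ telescope. The left side is then at least the distance from $\sum_C\alpha_{il}$ to $2\pi\mathbb Z$, which equals $|\sum_C\alpha_{il}|$.

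Give the arc $i\to l$ length $d_{il}-\alpha_{il}$. By (17), and since going back and forth along an edge has length $2d_{il}\ge0$, there is no negative directed cycle. The shortest-path distances $\phi_i$ from a fixed vertex therefore satisfy

$$
|\alpha_{il}+\phi_l-\phi_i|\le d_{il}\qquad\text{on every edge}.
$$

Put $x'_i=|x_i|e^{\mathrm j\phi_i}$. Then

$$
x'^*Hx'\le\sum_iH_{ii}|x_i|^2-2\sum_{\text{edges}}w_{il}|x_i||x_l|\cos d_{il}=x^*Hx=0 .
$$

Since $H\succeq0$, this forces $Hx'=0$. By connectedness, some vertex $i$ with $x_i=0$ has a neighbor at which $x$ is nonzero. At that vertex,

$$
0=\mathrm{Re}\big[e^{-\mathrm j\phi_i}(Hx')_i\big]
=-\sum_{l\sim i}w_{il}|x_l|\cos(\alpha_{il}+\phi_l-\phi_i)
\le-\cos b\sum_{l\sim i}w_{il}|x_l|<0,
$$

a contradiction. ∎
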